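# A SHORT PROOF THAT LINEAR ACCELERATION TO THE NEAREST HYPERPLANE REDUCES THE ERROR

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article gives a short proof of the main theorem of Appleby and Smolarski on the linear acceleration of Cimmino's method. Given finitely many hyperplanes with a common point, one follows the ray from a point outside their intersection through a later centroid of projections, and stops at the first hyperplane not containing the starting point. The result is closer to every solution than the starting point is. It is also closer than the later centroid, if that centroid lies strictly on the starting side of the hyperplane reached. The proof rests on the sign of one polynomial on $[0,1]$, and it yields linear convergence of the accelerated method.

**Key words.** Linear systems, row action methods, Cimmino, linear acceleration, Chebyshev's inequality

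**AMS subject classifications.** 15A06, 65F10, 90C25

## 1. Introduction.

This article concerns the "linear acceleration" (LA) method of G. Appleby and D. C. Smolarski [1], which projects a vector $f\in\mathbb R^m$ onto the solution set of a consistent system $Gu=c$. The method repeatedly averages the projections of a point onto the hyperplanes of the system. It selects two of the resulting centroids, $x_A$ and $x_B$, and in the version called LA$_N$ it moves along the ray from $x_A$ through $x_B$ as far as the nearest hyperplane.

The main theorem of [1] (Theorem 4.1 there) says that this move reduces the distance to every solution, however many averaging steps separate $x_A$ from $x_B$. The argument in [1] projects the intermediate centroids onto a two-dimensional plane and follows them by an induction based on two geometric lemmas. We replace it by two observations. First, since no hyperplane is crossed, a certain inner product is nonnegative. Second, the averaging step is given by a symmetric matrix, and so a polynomial inequality carries this sign from one averaging step to any number of them. The only outside fact needed is that a real symmetric matrix has an orthonormal basis of eigenvectors.

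Section 2 fixes notation and gives an example, and section 3 reviews earlier work. Section 4 states and proves the theorem and deduces convergence. Section 5 compares the two proofs, and an appendix comments on a lemma of [1].

## 2. Background and Example.

Let the hyperplanes be $H_i=\{u:\langle g_i,u\rangle=c_i\}$, $i=1,\dots,n$, scaled so that $\|g_i\|=1$. We assume that $\mathcal G=\bigcap H_i$ is non-empty. The $g_i$ need not be independent. The centroid of the orthogonal projections of $u$ onto the $H_i$ is

$$C(u)=u-\frac1n\sum_{i=1}^n\big(\langle g_i,u\rangle-c_i\big)g_i .$$

For any $x\in\mathcal G$ we have $c_i=\langle g_i,x\rangle$, and hence

$$C(u)-x=T(u-x),\qquad\text{where}\quad T=I-\frac1n\sum_{i=1}^n g_ig_i^T. \tag{2.1}$$

The matrix $T$ is symmetric, and

$$\langle v-Tv,\,y\rangle=\frac1n\sum_{i=1}^n\langle g_i,v\rangle\langle g_i,y\rangle \tag{2.2}$$

for all $v,y$. When $y=v$, the right side lies between $0$ and $\|v\|^2$. Thus the eigenvalues of $T$ lie in $[0,1]$, and $Tv=v$ exactly when $v$ is orthogonal to every $g_i$.

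As an example, the lines $2u_1+u_2=0$ and $2u_1-u_2=0$ in $\mathbb R^2$ give $\mathcal G=\{0\}$ and $T=\operatorname{diag}(1/5,\,4/5)$. Two averaging steps take $x_A=(25,100)^T$ to $x_B=(1,64)^T$. The ray $x_A+t(x_B-x_A)$ first meets one of the lines at $t=25/14\approx1.79$, whereas it comes closest to the solution at $t=175/78\approx2.24$. We shall see that the first hyperplane is never reached later than the closest point.

## 3. History of the Method.

Averaging over all the hyperplanes goes back to Cimmino [3], who used reflections where [1] uses projections. Its matrix form (2.1) and its linear convergence are classical (cf. [8] for a recent account).

Pierra [7] extrapolated along the line through a point and its first centroid. With the origin at a solution, his unrelaxed step takes $a$ to the point $y$ of that line satisfying $\langle a-Ta,y\rangle=0$. The same inner product is the starting point of our proof. Dax [4] studied line searches following several steps of an iteration. Gearhart and Koshy [5] used the line search that minimizes the distance to the solution, and Tam [9] made it explicit for affine subspaces. Bauschke, Deutsch, Hundal, and Park [2] showed the value of a self-adjoint, nonnegative iteration operator in the analysis of that line search.

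These methods compute a step length from a formula designed to make it good. The LA$_N$ step length is dictated by the position of the hyperplanes, so its quality has to be proved. The result is due to Appleby and Smolarski [1], and theirs is the only earlier argument for it that we know. The device in Lemma 4.2 below, subtracting a constant so that two monotone functions change sign at the same place, is a standard way of proving Chebyshev's inequality for similarly ordered sequences (for that inequality, cf. [6, section 2.17]). Only its application to the LA step is claimed as new.

## 4. The Linear Acceleration (LA) Method.

The method consists of the following steps, in which the integers $r,p\ge1$ may change from one iteration to the next.

**ALGORITHM 1 (LA$_N$, cf. [1]):** *Input*: the hyperplanes $H_i$ and the point $x_{\rm old}=f$.

1. Compute $x_A=C^r(x_{\rm old})$. If $x_A\in\mathcal G$, stop and return $x_A$.
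2. Compute $x_B=C^p(x_A)$.
3. Let $x_{\rm new}$ be the point $x^*$ where the ray from $x_A$ through $x_B$ meets the nearest hyperplane.
4. Replace $x_{\rm old}$ by $x_{\rm new}$ and repeat.

### 4.1. The Nearest Hyperplane.

For $x_A\notin\mathcal G$, we define $x^*=x_A+\delta(x_B-x_A)$, where $\delta>0$ is the least value for which this point lies on a hyperplane $H^*$ of the system that does not contain $x_A$.

Such a value exists. Fix $x\in\mathcal G$ and put $a=x_A-x$ and $b=x_B-x=T^pa$. Since $Ta\ne a$, the vector $a$ has a nonzero component in an eigenspace with eigenvalue less than $1$. By (2.2),

$$\frac1n\sum_{i=1}^n\langle g_i,a\rangle\langle g_i,a-b\rangle=\langle a,(I-T)(I-T^p)a\rangle>0 .$$

Some term of the sum is therefore positive. The corresponding $H_i$ does not contain $x_A$, and the ray meets it at the positive value $\langle g_i,a\rangle/\langle g_i,a-b\rangle$. In particular, $x_B\neq x_A$.

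Two conventions left implicit in [1] are needed for strict inequalities. Hyperplanes through $x_A$ are skipped, since otherwise $x^*=x_A$. Also, "on the same side of $H^*$" excludes $H^*$ itself, since $x_B\in H^*$ gives $x^*=x_B$. In both excluded cases the inequality concerned becomes a trivial equality. The index $k$ of [1] is our $p+1$.

**THEOREM 4.1.** *Let $H_1,\dots,H_n$ be hyperplanes in $\mathbb R^m$ with non-empty intersection $\mathcal G$. Let $x_A\notin\mathcal G$, let $x_B=C^p(x_A)$ with $p\ge1$, and let $x^*$ and $H^*$ be as above. Then, for every $x\in\mathcal G$,*

$$\|x^*-x\|<\|x_A-x\|.$$

*If $x_B$ lies strictly on the same side of $H^*$ as $x_A$, then also*

$$\|x^*-x\|<\|x_B-x\|.$$

We first prove one lemma.

**LEMMA 4.2.** *Let $T$ be a real symmetric matrix with eigenvalues in $[0,1]$, let $p\geq 1$ be an integer, and let $\delta>0$. Given a vector $a$, put $b=T^pa$ and $y=a+\delta(b-a)$. If $\langle a-Ta,y\rangle\ge0$, then $\langle a-b,y\rangle\ge0$.*

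*Proof.* The polynomials

$$\varphi(\tau)=1-\delta+\delta\tau^p,\qquad s(\tau)=1+\tau+\dots+\tau^{p-1}$$

are nondecreasing on $[0,1]$, and $\varphi(1)=1$. Let $\theta$ be the least point of $[0,1]$ with $\varphi(\theta)\ge0$. Then $\varphi(\tau)$ and $s(\tau)-s(\theta)$ are both $\le 0$ on $[0,\theta)$ and both $\ge0$ on $[\theta,1]$. Hence

$$q(\tau)=(1-\tau)\big(s(\tau)-s(\theta)\big)\varphi(\tau)$$

is nonnegative on $[0,1]$, and $q(T)$ is positive semidefinite. Since $y=\varphi(T)a$ and $a-b=(I-T)s(T)a$,

$$\langle a-b,y\rangle=s(\theta)\,\langle a-Ta,y\rangle+\langle a,q(T)a\rangle\ge0. \qquad\square$$

*Proof of Theorem 4.1.* Take $x$ as the origin, and write $a=x_A$, $b=x_B=T^pa$, and $y=x^*$. By the choice of $x^*$, no hyperplane has $a$ and $y$ strictly on opposite sides, so $\langle g_i,a\rangle\langle g_i,y\rangle\ge0$ for every $i$. Then $\langle a-Ta,y\rangle\ge0$ by (2.2), and the lemma gives $\langle a-b,y\rangle\ge0$.

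Any point $z\neq y$ of the segment from $a$ to $y$ has the form $z=y+t(a-b)$ with $t>0$. Therefore

$$\|z\|^2=\|y\|^2+2t\langle a-b,y\rangle+\|z-y\|^2>\|y\|^2. \tag{4.1}$$

The choice $z=a$ gives the first assertion. If $b$ is strictly on the same side of $H^*$ as $a$, then the ray passes through $b$ before reaching $y$, and the choice $z=b$ gives the second. $\square$

We also recover the convergence result [1, Corollary 4.4], with an explicit rate. Let $V=\operatorname{Span}\{g_1,\dots,g_n\}$. By section 2, $T$ maps $V$ into itself and fixes no nonzero vector of $V$. Its largest eigenvalue $\rho$ on $V$ thus satisfies $0\le\rho<1$.

**COROLLARY 4.3.** *Suppose $\mathcal G$ is non-empty, let $f\in\mathbb R^m$, and let $x$ be the orthogonal projection of $f$ onto $\mathcal G$. Then Algorithm 1 either stops at $x$ or converges to $x$, and every iteration satisfies*

$$\|x_{\rm new}-x\|\le\rho^{\,r}\|x_{\rm old}-x\|.$$

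*The same holds if step 3 chooses any point of the segment from $x_A$ to $x^*$.*

*Proof.* We have $f-x\in V$. By (2.1), the affine space $x+V$ is preserved by $C$, and it contains the line through any two of its points. So all the points computed lie in $x+V$, which meets $\mathcal G$ only at $x$. In particular, the algorithm can stop only at $x$. By Theorem 4.1, the ball about $x$ of radius $\|x_A-x\|$ contains $x^*$, and hence the whole segment from $x_A$ to $x^*$. Thus

$$\|x_{\rm new}-x\|\le\|x_A-x\|=\|T^r(x_{\rm old}-x)\|\le\rho^{\,r}\|x_{\rm old}-x\|. \qquad\square$$

The last sentence of the corollary covers the version that stays at $x_A$ whenever $x_A$ lies on a hyperplane. It also covers the rule $\delta=\min|\delta_i|$ of [1, section 5.3], where the $\delta_i$ are the parameters at which the full line meets the hyperplanes, since that step is nonnegative and no longer than ours.

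## 5. Evaluation.

The proof above uses no auxiliary plane and no induction over the centroids, and it never needs to know on which side of a hyperplane an intermediate centroid falls. The number of averaging steps enters only through the monotonicity of $\varphi$ and $s$.

It also gives slightly more than the original statement. The inequality $\langle a-b,y\rangle\ge0$ says that the LA$_N$ step never passes the point of the ray closest to the solution. Equation (4.1) gives the quantitative form

$$\|x^*-x\|^2\le\|x_A-x\|^2-\|x_A-x^*\|^2 .$$

Like the theorem of [1], ours concerns centroids of projections. We make no claim for centroids of reflections, whose iteration matrix can have negative eigenvalues.

## Appendix: The Geometric Lemma of the Original Proof.

Lemma 4.2 of [1] concerns a hyperplane $H$, a plane $\Pi$, and a point $\xi$. Writing $P$ for orthogonal projection, it asserts that $P_\Pi(P_H\xi)$ lies between $P_\Pi\xi$ and the projection of $P_\Pi\xi$ onto the line $H\cap\Pi$. This can fail when $\xi\notin\Pi$. In $\mathbb R^3$, let $\Pi$ be $u_3=0$, let $H$ be $u_1+u_3=0$, and let $\xi=(0,0,2)^T$. Both endpoints of the segment are then the origin, but $P_H\xi=(-1,0,1)^T$ projects to $(-1,0,0)^T$.

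The proof of Lemma 4.3 of [1] applies this assertion to points that need not lie in $\Pi$. Section 4 above uses neither lemma, and so shows that the theorem is unaffected.
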